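\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\TwoExp}{\textup{2\textsc{ExpTime}}}

\title{Conservative Extensions in Guarded and Two-Variable Fragments
  without Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Jung, Lutz, Martel, Schneider, and Wolter showed that, over
  relational signatures, deductive conservative extensions are
  undecidable in every fragment of first-order logic that contains the
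  two-variable fragment FO$^2$ or the three-variable guarded fragment
  GF$^3$, and \TwoExp-complete in the two-variable guarded fragment
  GF$^2$. We give simpler proofs of these results. The main
  simplification concerns the upper bound, which we obtain by
  eliminating types that carry rational ranks, using no external result
  other than the finite model property.
\end{abstract}

\section{Introduction}

When a theory is enlarged by new axioms and new symbols, one often
wants to be sure that nothing new follows about the old symbols. The
enlarged theory is then called a (deductive) conservative extension. As
a decision problem, this notion has been studied mainly for ontologies,
and it is \TwoExp-complete in the description logics $\mathcal{ALC}$
and $\mathcal{ALCQI}$ \cite{GLW06,LWW07}. Jung, Lutz, Martel,
Schneider, and Wolter \cite{JLMSW17} determined how far decidability
extends into first-order logic (FO). The problem is undecidable in every
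fragment that contains the two-variable fragment FO$^2$ or the
three-variable guarded fragment GF$^3$, and it is \TwoExp-complete in
the two-variable guarded fragment GF$^2$. The same holds for the related
problems of $\Sigma$-entailment and $\Sigma$-inseparability; see also
\cite{Martel18}.

The difficult part of this classification is the upper bound. For
$\mathcal{ALC}$, one can characterize conservative extensions by
bisimulations and check the characterization with a tree automaton
\cite{LW11}. For GF$^2$, the proof in \cite{JLMSW17}, which is the only
one we know of, has to deal with $k$-bounded bisimulations for all $k$
at once. It passes through three characterizations, obtained from
$\omega$-saturated models, from a limit construction on regular forests,
and from a pumping argument for bisimulations delimited by markers. The
last one is translated into two-way alternating parity automata, whose
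emptiness problem is reduced to that of \cite{Vardi98} using positional
determinacy. The aim of this paper is to prove the whole classification
without this machinery.

Our proof of the upper bound has two steps.
\begin{enumerate}
\item We axiomatize the $\Sigma$-consequences of a sentence $\vp_2$ by
  an explicit sequence of sentences. It follows that $\vp_1$ fails to
  $\Sigma$-entail $\vp_2$ exactly when, in some model of $\vp_1$, all
  types for $\vp_2$ can be ruled out at all elements within a bounded
  number of rounds.
\item We search for such a model, replacing the round numbers by
  rational ranks of which only the order matters. In a tree of bounded
  degree, bounded round numbers can be recovered provided that ranks
  never rise or fall along too long a path. An elimination procedure
  checks this.
\end{enumerate}
The procedure runs in time $2^{O(|\vp_1|)+2^{O(|\vp_2|)}}$, which implies
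the refined bound of \cite{JLMSW17} that is double exponential only in
$\vp_2$. It also decides strong $\Sigma$-entailment, without an appeal
to Craig interpolation.

Several ingredients are familiar. The sentences in Step~1 unfold
transition functions like those of the automata in \cite{LW11,JLMSW17}.
Type elimination is due to Pratt \cite{Pratt79}, and our round numbers
are a simple case of the signatures of Streett and Emerson \cite{SE89}.
Bounded signatures on trees are central to Boja\'nczyk's solution of the
finite model problem for two-way automata \cite{Boj01,Boj02}, which is
the closest relative of Step~2. Abstracting numbers to their order and
then excluding long chains is common in temporal logics with constraints
\cite{DD07,DQ23}. Our resets are breakpoints in the sense of Miyano and
Hayashi \cite{MH84}, and they play a role similar to that of the markers
in \cite{JLMSW17}. We use no theorem from any of these papers.

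For the lower bounds, the gain is more modest. We keep the strategy of
\cite{GLW06,JLMSW17}, in which the extension uses its new symbols to
exhibit a defect. From \cite{JLMSW17} we also take the use of fresh
ternary guards, the formula that detects an open grid cell, and the
naming of elements by path lengths. We derive both undecidability
results from one problem, and for GF$^3$ this removes the case analysis
of faulty register updates. The reduction for FO$^2$ and the proof of
\TwoExp-hardness are given in the appendix.

\section{Preliminaries}
\label{sect:prelim}

We work in the setting of \cite{JLMSW17}. Formulas may contain equality,
but no constants or function symbols. A \emph{signature} is a finite set
of predicates, and $\sig(\vp)$ is the set of predicates in $\vp$. The
fragment FO$^2$ uses only the variables $x$ and $y$. In the guarded
fragment GF \cite{ANvB98}, quantifiers have the form
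$\exists \mathbf{y}(\alpha\wedge\vp)$ or
$\forall \mathbf{y}(\alpha\to\vp)$, where the \emph{guard} $\alpha$ is a
relational atom or an equality that contains $\mathbf{y}$ and all free
variables of $\vp$. Its $k$-variable fragment is GF$^k$. In FO$^2$ and
GF$^2$, all predicates are unary or binary. For a fragment $F$, we write
$F(\Sigma)$ for the set of $F$-sentences over the signature $\Sigma$.

We omit guards $x=x$, and often the free variable of a formula $\vt(x)$.
We write $\Diamond_R\vt$ for $\exists y(Rxy\wedge\vt(y))$, where
$\vt(y)$ results from swapping $x$ and $y$, and $\Box_R\vt$ for
$\neg\Diamond_R\neg\vt$. We use the \emph{finite model property}: every
satisfiable FO$^2$-sentence, and thus every satisfiable GF$^2$-sentence,
has a finite model \cite{Mortimer75,GKV97}.

\begin{definition}
  Fix a fragment $F$ of FO, sentences $\vp_1,\vp_2$ of $F$, and a
  signature $\Sigma$.
  \begin{enumerate}
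  \item $\vp_1$ \emph{$\Sigma$-entails} $\vp_2$, in symbols
    $\vp_1\models_\Sigma\vp_2$, if every $F(\Sigma)$-sentence that
    follows from $\vp_2$ follows from $\vp_1$. It does so
    \emph{strongly} if $\vp_1\models_{\Sigma'}\vp_2$ whenever
    $\Sigma'\cap\sig(\vp_2)\subseteq\Sigma$.
  \item $\vp_1$ and $\vp_2$ are \emph{$\Sigma$-inseparable} if each
    $\Sigma$-entails the other.
  \item $\vp_1\wedge\vp_2$ is a \emph{conservative extension} of $\vp_1$
    if $\vp_1\models_{\sig(\vp_1)}\vp_1\wedge\vp_2$.
  \end{enumerate}
\end{definition}

This gives four decision problems: $\Sigma$-entailment, strong
$\Sigma$-entailment, $\Sigma$-inseparability, and conservative
extensions. As in \cite{JLMSW17}, one reduction serves for all four
problems and for many fragments. Let $\Sigma=\sig(\vp_1)$. A
\emph{witness} for $\vp_1,\vp_2$ is a sentence $\psi$ over $\Sigma$ such
that $\vp_1\wedge\psi$ is satisfiable and $\vp_1\wedge\vp_2\wedge\psi$
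is not.

\begin{lemma}\label{lem:transfer}
  Let $F$ contain $\vp_1$, $\vp_2$, and $\vp_1\wedge\vp_2$. Consider the
  four problems in $F$ for the sentences $\vp_1$ and $\vp_1\wedge\vp_2$
  and the signature $\Sigma=\sig(\vp_1)$.
  \begin{enumerate}
  \item If there is a witness $\psi$ with $\neg\psi\in F$, then all four
    answers are negative.
  \item If every $\Sigma$-structure that satisfies $\vp_1$ can be
    expanded to a model of $\vp_2$, then all four answers are positive.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In Point~1, $\neg\psi$ follows from $\vp_1\wedge\vp_2$ but not from
  $\vp_1$. For Point~2, let $\sig(\psi)\cap\sig(\vp_2)\subseteq\Sigma$.
  Any model of $\vp_1\wedge\neg\psi$ becomes a model of
  $\vp_1\wedge\vp_2\wedge\neg\psi$ after reinterpreting
  $\sig(\vp_2)\setminus\Sigma$. This gives strong $\Sigma$-entailment,
  and the other three answers follow.
\end{proof}

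\section{Undecidability}
\label{sect:undec}

A \emph{two-head automaton} $M=(Q,\Gamma,q_0,q_f,\delta)$ has a finite
set of states $Q$, a finite alphabet $\Gamma$, and a transition function
$\delta:Q\times\Gamma\times\Gamma\to Q\times\{1,2\}$. Its run on an
infinite word $w=w_0w_1\cdots$ starts in the configuration $(q_0,0,0)$.
From $(q,i,j)$ it moves to $(p,i+1,j)$ if $\delta(q,w_i,w_j)=(p,1)$, and
to $(p,i,j+1)$ if $\delta(q,w_i,w_j)=(p,2)$. It \emph{accepts} $w$ if
the run reaches $q_f$.

It is undecidable whether $M$ accepts some word, by a well-known
reduction from Post's correspondence problem \cite{Post46,Rosenberg66}.
Given pairs $(u_1,v_1),\dots,(u_n,v_n)$ of non-empty words, take
$\Gamma=\{1,\dots,n,\#\}$. On input $i_1i_2\cdots$, the first head
generates $u_{i_1}u_{i_2}\cdots$ and the second generates
$v_{i_1}v_{i_2}\cdots$. The automaton advances the head whose word is
shorter, or the first head in a tie. Its state stores the surplus of the
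longer word, which is a suffix of some $u_i$ or $v_i$. It accepts when
both heads have moved, both read $\#$, and there is no surplus. On a
mismatch, or when a head would pass $\#$, it enters a non-accepting
sink.

Given $M$, we use a unary predicate $S$, a binary predicate $N$, and the
letters as unary predicates. With $\lambda=\bigvee_{a\in\Gamma}ax$, let
\[
  \vp_1=\exists x(Sx\wedge\lambda)\wedge
  \bigwedge_{a\in\Gamma}\forall x(ax\to\Diamond_N\lambda).
\]
The GF$^3$-sentence $\vp_2$ describes a run that does not accept. It uses
the states as binary predicates and one ternary guard $H$:
\begin{gather*}
  \vp_2=\exists x(Sx\wedge q_0xx)\wedge\neg\exists xy\,q_fxy\wedge
  \bigwedge_{q\in Q}\forall xy\Big(qxy\to\bigvee_{a,b\in\Gamma}
  (ax\wedge by\wedge\mu_{\delta(q,a,b)})\Big),\\
  \mu_{(p,1)}=\exists z(Hxyz\wedge Nxz\wedge pzy),\qquad
  \mu_{(p,2)}=\exists z(Hxyz\wedge Nyz\wedge pxz).
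\end{gather*}

\begin{lemma}\label{lem:gf3}
  If $M$ accepts some word, then $\vp_1,\vp_2$ have an equality-free
  witness in GF$^{\,2}$. Otherwise, every model of $\vp_1$ can be expanded
  to a model of $\vp_2$.
\end{lemma}
\begin{proof}
  Suppose that $M$ accepts $w$ after $k$ steps, and let
  \[
    \psi=\forall x\Big(Sx\to\bigwedge_{i\le k}\Box_N^i
    \bigwedge_{a\ne w_i}\neg ax\Big).
  \]
  The word $w$, read as an $N$-path with $S$ at its start, satisfies
  $\vp_1\wedge\psi$. In a model of $\vp_2\wedge\psi$, fix an element
  that satisfies $Sx\wedge q_0xx$. By induction on the first $k$ steps
  of the run, each configuration $(q,i,j)$ yields a pair in $q$ whose
  components are reached from this element by $i$ and $j$ steps along
  $N$. Indeed, $\psi$ allows only the disjunct with $a=w_i$ and $b=w_j$
  at such a pair. So $q_f$ is non-empty, a contradiction.

  Now suppose that $M$ accepts no word. A model of $\vp_1$ contains an
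  $N$-path $c_0,c_1,\dots$, possibly with repetitions, such that $c_0$
  is in $S$ and each $c_i$ satisfies some letter $w_i$. Let $H$ hold of
  all triples, and let $q$ consist of the pairs $(c_i,c_j)$ such that
  $(q,i,j)$ occurs in the run on $w_0w_1\cdots$. Then $\vp_2$ holds.
\end{proof}

In FO$^2$, we represent a pair of head positions by a single point of a
grid. This gives an analogue of Lemma~\ref{lem:gf3}, proved as
Lemma~\ref{lem:fo2} in the appendix. With Lemma~\ref{lem:transfer}, we
obtain the following.

\begin{theorem}\label{thm:undec}
  Conservative extensions, $\Sigma$-inseparability, $\Sigma$-entailment,
  and strong $\Sigma$-entailment are undecidable in every fragment of FO
  that contains GF$^{\,3}$ or FO$^2$. It suffices that the fragment
  contains the equality-free sentences of one of them.
\end{theorem}

\section{Characterizations}
\label{sect:char}

We turn to GF$^2$, and begin by presenting it as a modal logic. For a
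signature $\sigma$, a \emph{$\sigma$-link} $e$ is a truth assignment to
the atoms $Rxy$ and $Ryx$ with $R\in\sigma$. It is \emph{empty} if it
makes all of them false. Swapping $x$ and $y$ gives the link $e^-$. For
elements $a,b$ of a structure, we write $a\to_e b$ if
\begin{itemize}
\item $e$ is non-empty, $a\neq b$, and $(a,b)$ satisfies $e$, or
\item $e$ is empty, with no condition on $a$ and $b$.
\end{itemize}
The empty link thus acts as the universal relation, which lets us treat
local and global quantifiers together. The modalities $\Diamond_e$ and
$\Box_e$ for $\to_e$ are expressible in GF$^2$, and $a\to_e b$ iff
$b\to_{e^-}a$. If $\Delta\subseteq\sigma$ and $d$ is a $\Delta$-link,
then
\begin{equation}\label{eq:restrict}
  a\to_d b\quad\text{iff}\quad
  a\to_e b\text{ for some $\sigma$-link $e$ that extends $d$.}
\end{equation}
We call $Ax$ and $Rxx$ \emph{one-variable atoms}. The next lemma is the
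usual invariance under bisimulations, stated for functions.

\begin{lemma}\label{lem:inv}
  Let $\Amf,\Bmf$ be structures and let $h:B\to A$ preserve the truth
  values of one-variable atoms over $\Sigma$. Suppose that $h$ maps
  $\{v\mid u\to_e v\}$ onto $\{b\mid h(u)\to_e b\}$ for all $u\in B$ and
  all $\Sigma$-links $e$. Then $\Amf$ and $\Bmf$ satisfy the same
  GF$^{\,2}(\Sigma)$-sentences.
\end{lemma}
\begin{proof}
  We may assume that all quantifiers are existential and bind one
  variable. By induction, $\exists y\,\vt$ holds at $u$ iff it holds at
  $h(u)$. If it is a sentence, use that $h$ is onto, by the condition
  for the empty link. Otherwise the guard forces $y$ to equal $x$ or to
  be joined to $x$ by a non-empty link, and such values of $y$ transfer
  in both directions.
\end{proof}

We also need a standard description of models by types. Let $\vp$ be a
GF$^2$-sentence and $\sigma\supseteq\sig(\vp)$. Again let all quantifiers
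be existential and bind one variable. Up to swapping $x$ and $y$, each
quantified subformula then has the form $\exists y\,\vt$, where $\vt$
includes the guard. Consider truth assignments $t$ to these formulas and
to the one-variable atoms over $\sigma$. Each subformula $\vt$ has a
truth value $\vt[t]$, computed as if $x=y$ were an element described by
$t$. If $t$ and $t'$ agree on sentences, then it also has a truth value
$\vt[t,e,t']$, computed as if $x\ne y$ were described by $t$ and $t'$
and the atoms between them by $e$.
\begin{itemize}
\item $t$ is a \emph{type} for $\vp$ over $\sigma$ if $\vp[t]$ is true
  and $t$ makes $\exists y\,\vt$ true whenever $\vt[t]$ is true.
\item For types $t,t'$ and a $\sigma$-link $e$, we write $t\to_e t'$ if
  $t$ and $t'$ agree on sentences, $t$ makes $\exists y\,\vt$ true
  whenever $\vt[t,e,t']$ is true, and $t'$ makes it true whenever
  $\vt[t',e^-,t]$ is true.
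\item If $t$ makes $\exists y\,\vt$ true but $\vt[t]$ is false, then the
  set $\{(e,t')\mid t\to_e t'\text{ and }\vt[t,e,t']\text{ is true}\}$
  is a \emph{demand} of $t$.
\end{itemize}
All of this is computable in time $2^{O(|\vp|+|\sigma|)}$, and a type has
at most $|\vp|$ demands. A rooted tree with types on its nodes and links
on its edges, read from parent to child, describes a $\sigma$-structure
in which no atom joins distinct non-adjacent nodes. Edges may carry the
empty link.

\begin{lemma}\label{lem:types}\leavevmode
  \begin{enumerate}
  \item In a model of $\vp$, let $\tp(a)$ be the type that is true at
    $a$. Then $a\to_e b$ implies $\tp(a)\to_e\tp(b)$, and every demand
    of $\tp(a)$ contains a pair $(e,\tp(b))$ with $a\to_e b$.
  \item Consider a tree with types $t_u$ such that $t_u\to_e t_v$
    whenever $v$ is a child of $u$ with link $e$. If every demand of
    every $t_u$ contains $(e,t_v)$ for such a child, then the tree is a
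    model of $\vp$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Note first that if $e$ is empty and $\vt[t,e,t']$ is true, then
  guardedness forces $\exists y\,\vt$ to be a sentence, and $\vt[t']$ is
  true. Hence, for empty $e$, we have $t\to_e t'$ for any two types that
  agree on sentences. Point~1 now follows from the definitions.

  For Point~2, we show by induction that $\exists y\,\vt$ holds at $u$
  iff $t_u$ makes it true. If $t_u$ makes it true, then $u$ itself or
  the child for the corresponding demand is a suitable value for $y$.
  Conversely, let $\vt$ hold of $(u,v)$. If $v=u$, use the definition of
  a type. Otherwise let $e$ record the atoms between $u$ and $v$. It
  suffices to see that $t_u\to_e t_v$. For adjacent nodes, this holds by
  assumption and symmetry. For other nodes, $e$ is empty, and all types
  in the tree agree on sentences. Finally, $\vp$ holds because
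  $\vp[t_u]$ is true.
\end{proof}

Now fix GF$^2$-sentences $\vp_1,\vp_2$ and a signature $\Sigma$. Let
$\Delta=\Sigma\cap\sig(\vp_2)$, and let $T$ be the set of types for
$\vp_2$ over $\sig(\vp_2)$. The letter $d$ always denotes a
$\Delta$-link, and a bar denotes restriction to $\Delta$. Thus $\bar e$
is a $\Delta$-link, $\bar t$ is the conjunction of the one-variable
$\Delta$-literals true in $t$, and
$\bar D=\{(\bar f,t')\mid(f,t')\in D\}$ for a demand $D$. Put
\[
  T(t,d)=\{t'\in T\mid t\to_f t'\text{ for some $f$ with }\bar f=d\}.
\]
The formula $\chi^k_t(x)$ says that $k$ rounds of inspection do not rule
out the type $t$ at $x$:
\[
  \chi^0_t=\top,\qquad
  \chi^{k+1}_t=\bar t\ \wedge\
  \bigwedge_{d}\Box_d\bigvee_{t'\in T(t,d)}\chi^k_{t'}\ \wedge
  \bigwedge_{D\text{ demand of }t}\ \bigvee_{(d,t')\in\bar D}
  \Diamond_d\chi^k_{t'}.
\]
Let $\chi^k=\exists x\bigvee_{t\in T}\chi^k_t$. Negating the three parts
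of $\chi^{k+1}_t$ leads to the next definition.

\begin{definition}
  A \emph{refutation} on a structure $\Amf$ is a \emph{bounded} function
  $r:A\times T\to\mathbb{N}$ such that every pair $(a,t)$ satisfies one
  of the following conditions:
  \begin{enumerate}
  \item[(R1)] $a$ does not satisfy $\bar t$;
  \item[(R2)] there are $d$ and $b$ with $a\to_d b$ such that
    $r(b,t')<r(a,t)$ for all $t'\in T(t,d)$;
  \item[(R3)] $t$ has a demand $D$ such that $r(b,t')<r(a,t)$ whenever
    $(d,t')\in\bar D$ and $a\to_d b$.
  \end{enumerate}
\end{definition}

\begin{theorem}\label{thm:char}
  In GF$^{\,2}$, the following are equivalent:
  \begin{enumerate}
  \item $\vp_1\models_\Sigma\vp_2$;
  \item $\vp_1\models\chi^k$ for all $k\geq 0$;
  \item no model of $\vp_1$ has a refutation.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (2)$\Leftrightarrow$(3). If $\Amf\not\models\chi^k$, let $r(a,t)\le k$
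  be the least $i$ such that $\chi^i_t$ fails at $a$. This is a
  refutation. Conversely, given a refutation $r$, induction on $k$ shows
  that $\chi^k_t$ fails at $a$ whenever $k>r(a,t)$. As $r$ is bounded,
  some $\chi^k$ fails.

  (1)$\Rightarrow$(2). By Lemma~\ref{lem:types}(1), \eqref{eq:restrict},
  and induction on $k$, every element $b$ of a model of $\vp_2$
  satisfies $\chi^k_{\tp(b)}$. So $\chi^k$ is a GF$^2(\Sigma)$-sentence
  that follows from $\vp_2$.

  (2)$\Rightarrow$(1). Let $\psi$ be a GF$^2(\Sigma)$-sentence with
  $\vp_1\not\models\psi$, and take a \emph{finite} model $\Amf$ of
  $\vp_1\wedge\neg\psi$ that interprets all of $\Sigma$. The sets
  $Z_k=\{(a,t)\mid\Amf\models\chi^k_t(a)\}$ form a descending chain and
  are non-empty by~(2). Hence $Z:=Z_k=Z_{k+1}\neq\emptyset$ for some
  $k$.

  We unravel $Z$ into a tree $\Bmf$. Label the root with any pair in
  $Z$. A node labeled $(a,t)$ satisfies the one-variable $\Sigma$-atoms
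  of $a$ and those of $t$, which agree on $\Delta$. It receives a child
  labeled $(b,t')$, with link $e\cup f$, for every $(b,t')\in Z$, every
  $\Sigma$-link $e$, and every $\sig(\vp_2)$-link $f$ such that
  \[
    a\to_e b,\qquad t\to_f t',\qquad \bar e=\bar f.
  \]
  By the last part of $\chi^{k+1}_t$ and \eqref{eq:restrict}, each
  demand of $t$ is met by a child. So $\Bmf\models\vp_2$ by
  Lemma~\ref{lem:types}(2).

  Let $h$ send a node labeled $(a,t)$ to $a$, and let $e$ be a
  $\Sigma$-link. Then $u\to_e v$ implies $h(u)\to_e h(v)$. This is
  trivial if $e$ is empty, and otherwise $u$ and $v$ are adjacent and it
  holds by construction. Conversely, if $h(u)\to_e b$, then the conjunct
  of $\chi^{k+1}_t$ that starts with $\Box_{\bar e}$ provides a child $v$
  with $u\to_e v$ and $h(v)=b$. By Lemma~\ref{lem:inv},
  $\Bmf\models\neg\psi$, and so $\vp_2\not\models\psi$.
\end{proof}

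Condition~2 depends on $\Sigma$ only through $\Delta$. Adding predicates
outside $\sig(\vp_2)$ to $\Sigma$ therefore changes nothing, so
$\Sigma$-entailment and strong $\Sigma$-entailment coincide in GF$^2$.
An example from \cite{JLMSW17} illustrates why refutations must be
bounded.

\begin{example}\label{ex:path}
  Let $\vp_1=\forall x\exists y\,Rxy$, $\Sigma=\{R\}$, and
  $\vp_2=\vp_1\wedge\exists x\,Bx\wedge
  \forall x(Bx\to\exists y(Ryx\wedge By))$. On the path
  $0\,R\,1\,R\,2\cdots$, the types that make $B$ true are ruled out at
  every element, but the number of rounds needed grows along the path.
  This does not give a refutation, and indeed
  $\vp_1\models_\Sigma\vp_2$: every finite model of $\vp_1$ has an
  $R$-cycle, which can serve as $B$.
\end{example}

\section{Decidability and Complexity}
\label{sect:upper}

We have to decide whether some model of $\vp_1$ has a refutation. Let
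$\sigma=\sig(\vp_1)\cup\Delta$. We describe an element of such a model by
a \emph{ranked type} $c=(s,r,g,\rho)$, where
\begin{itemize}
\item $s$ is a type for $\vp_1$ over $\sigma$;
\item $r,g:T\to\mathbb{Q}$ satisfy $r(t)\le g(t)$ for all $t$;
\item $\rho$ is a partial function on $T$ such that $\rho(t)$, if
  defined, is $\bar D$ for a demand $D$ of $t$;
\item $g(t')<r(t)$ whenever $(d,t')\in\rho(t)$ and $d$ is empty.
\end{itemize}
We think of $r(t)$ as the rank of $t$ at the current element, of $g(t)$
as a bound on its rank at all elements, and of $\rho(t)$ as the demand
used in~(R3). For a $\sigma$-link $e$ and a ranked type
$c'=(s',r',g',\rho')$, there is a \emph{step} $c\to_e c'$ if
$s\to_e s'$, $g=g'$, and
\begin{equation}\label{eq:step}
  r'(t')<r(t)\ \text{ whenever }(\bar e,t')\in\rho(t),\qquad
  r(t')<r'(t)\ \text{ whenever }(\bar e^{\,-},t')\in\rho'(t).
\end{equation}
A ranked type $c$ has two kinds of \emph{tasks}, the second of which
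accounts for~(R2).
\begin{itemize}
\item Each demand $D$ of $s$ is a task. The step $c\to_e c'$
  \emph{serves} it if $(e,s')\in D$.
\item Each $t\in T$ with $\bar t=\bar s$ and $\rho(t)$ undefined is a
  task. The step \emph{serves} it if $r'(t')<r(t)$ for all
  $t'\in T(t,\bar e)$.
\end{itemize}

Serving all tasks is not enough, since ranks might fall forever along a
branch, or rise forever as in Example~\ref{ex:path}. We therefore follow
falling and rising sequences of ranks in two sets $X,Y\subseteq T$. A
step $c\to_e c'$ updates them to
\[
  X'=\{t'\mid r'(t')<r(t)\text{ for some }t\in X\},\qquad
  Y'=\{t'\mid r'(t')>r(t)\text{ for some }t\in Y\}.
\]
For a set $G$ of ranked types, let $W_0(G)=\emptyset$. Let $W_{i+1}(G)$
consist of the triples $(c,X,Y)$ such that every task of $c$ is served by
a step $c\to_e c'$ for which
\[
  \text{(a) }\ (c',X',Y')\in W_i(G)\qquad\text{or}\qquad
  \text{(b) }\ X'=Y'=\emptyset\text{ and }c'\in G.
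\]
These sets grow with $i$ and with $G$. Let $W(G)$ be their union, and
call $G$ \emph{stable} if $(c,T,T)\in W(G)$ for all $c\in G$.

The algorithm is now as follows. Start with the set $G$ of all ranked
types, and repeatedly remove all $c$ with $(c,T,T)\notin W(G)$. Answer
that $\vp_1\models_\Sigma\vp_2$ iff the final set $G^*$ is empty.

\begin{lemma}\label{lem:alg}
  The algorithm can be implemented in time
  $2^{O(|\vp_1|)+2^{O(|\vp_2|)}}$. The set $G^*$ is the greatest stable
  set, and $W(G^*)=W_m(G^*)$ for some $m\geq 1$.
\end{lemma}
\begin{proof}
  The order automorphisms of $\mathbb{Q}$ act on ranked types and
  preserve steps, the serving of tasks, and the updates of $X$ and $Y$.
  Hence every set $G$ and $W_i(G)$ that arises is a union of orbits.
  The orbit of $(c,X,Y)$ is determined by $s,\rho,X,Y$ and the relative
  order, including ties, of the $2|T|$ values of $r$ and $g$. Since
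  $|T|\le 2^{O(|\vp_2|)}$, there are at most
  $m=2^{O(|\vp_1|)+2^{O(|\vp_2|)}}$ orbits. So both the chain
  $W_0(G)\subseteq W_1(G)\subseteq\cdots$ and the elimination become
  stationary after at most $m$ rounds.

  To test whether an orbit belongs to $W_{i+1}(G)$, it suffices to try
  all $e,s',\rho'$ and all relative orders of the $3|T|$ values of
  $r,g,r'$. The number of cases has a bound of the same form as $m$.
  Finally, $G^*$ is stable, and by monotonicity no member of a stable
  set is ever removed.
\end{proof}

\begin{lemma}\label{lem:correct}
  Some model of $\vp_1$ has a refutation iff $G^*\ne\emptyset$.
\end{lemma}
\begin{proof}
  ``$\Rightarrow$''. Let $r$ be a refutation on a model $\Amf$ of
  $\vp_1$, with values in $\{0,\dots,k\}$. Put $g(t)=\max_a r(a,t)$. If
  $(a,t)$ satisfies (R3), let $\rho_a(t)=\bar D$ for a demand $D$ as in
  (R3), and otherwise leave $\rho_a(t)$ undefined. Then
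  $c_a=(\tp(a),r(a,\cdot),g,\rho_a)$ is a ranked type, and $a\to_e b$
  implies $c_a\to_e c_b$. Every task of $c_a$ is served by such a step.
  For demands, this is Lemma~\ref{lem:types}(1). For a task $t\in T$,
  both (R1) and (R3) fail, so (R2) and \eqref{eq:restrict} provide the
  step.

  Let $G=\{c_a\mid a\in A\}$. We claim that $(c_a,X,Y)\in W_{i+1}(G)$
  whenever $r(a,t)\le i$ for all $t\in X$ and $r(a,t)\ge k-i$ for all
  $t\in Y$. After a step to $c_b$, the sets $X',Y'$ satisfy these bounds
  at $b$ with $i-1$ in place of $i$. If $i=0$, they are therefore empty
  and (b) holds. If $i>0$, then (a) holds by induction. The case $i=k$
  shows that $G$ is stable, so $\emptyset\neq G\subseteq G^*$.

  \smallskip
  ``$\Leftarrow$''. We build a tree $\Amf$ whose nodes are labeled with
  triples from $W_m(G^*)$. The root is labeled $(c,T,T)$ for some
  $c\in G^*$. Given a node whose label lies in $W_{i+1}(G^*)$, with $i$
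  minimal, add one child for each task, using the step $c\to_e c'$ from
  the definition of $W_{i+1}(G^*)$. The new edge carries $e$. In
  case~(a), label the child $(c',X',Y')$. Otherwise (b) holds, and we
  label the child $(c',T,T)$ and call it a \emph{reset}.

  Write $(s_u,r_u,g,\rho_u)$ for the ranked type at a node $u$; the
  function $g$ is the same everywhere. With the types $s_u$, the tree is
  a model of $\vp_1$ by Lemma~\ref{lem:types}(2). Its degree is bounded,
  and every $m$ consecutive downward steps enter at least one reset. We
  draw an \emph{arc} from $(u,t)$ to $(v,t')$ in two cases:
  \begin{itemize}
  \item $u$ and $v$ are adjacent and $r_v(t')<r_u(t)$ (a \emph{local}
    arc);
  \item $g(t')<r_u(t)$ (a \emph{global} arc).
  \end{itemize}
  The rank strictly decreases along every arc. A \emph{chain} is a
  sequence of consecutive arcs.

  \smallskip\noindent
  \emph{Claim.} The lengths of chains are bounded.

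  \smallskip
  Call a simple path $u_0,\dots,u_n$ in the tree \emph{monotone} if some
  sequence $r_{u_0}(t_0),\dots,r_{u_n}(t_n)$ is strictly decreasing or
  strictly increasing. A downward path from one reset to the next is not
  monotone. Indeed, $X=Y=T$ at the first reset. The types in a
  decreasing sequence then stay in the successive sets $X$, and those in
  an increasing sequence stay in the sets $Y$, whereas the last step has
  $X'=Y'=\emptyset$. So a monotone path that runs only downwards or only
  upwards has fewer than $2m$ edges. Every simple path consists of an
  upward and a downward part, so every monotone path has fewer than $4m$
  edges.

  Suppose that a chain of local arcs leads from $(u,t)$ to $(v,t')$. It
  visits all nodes on the simple path from $u$ to $v$, and the first
  visits occur in the order of this path. The path is therefore
  monotone, and $v$ is at distance less than $4m$ from $u$. As the
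  degree is bounded and a chain never repeats a pair, chains of local
  arcs have bounded length. Moreover, a chain contains at most $|T|$
  global arcs. After a global arc to a pair with type $t'$, all ranks
  are at most $g(t')$, so no later global arc leads to $t'$. This proves
  the claim.

  \smallskip
  Let $r^*(u,t)$ be the maximal length of a chain that starts at
  $(u,t)$. This function is bounded and strictly decreases along arcs.
  We check that it is a refutation. Suppose first that $\rho_u(t)$ is
  defined, and let $(d,t')\in\rho_u(t)$ and $u\to_d v$. If $d$ is empty,
  there is a global arc from $(u,t)$ to $(v,t')$. Otherwise $v$ is a
  child or the parent of $u$, and \eqref{eq:step} gives a local arc. So
  (R3) holds. Now suppose that $\rho_u(t)$ is undefined. If
  $\bar t\neq\bar s_u$, then (R1) holds. Otherwise $t$ is a task, and
  the local arcs to the child that serves it give~(R2).
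\end{proof}

By Theorem~\ref{thm:char} and Lemma~\ref{lem:correct}, the algorithm
decides $\Sigma$-entailment and strong $\Sigma$-entailment, and two calls
decide $\Sigma$-inseparability. Moreover, $\vp_1\wedge\vp_2$ is a
conservative extension of $\vp_1$ iff $\vp_1\models_{\sig(\vp_1)}\vp_2$,
because $\vp_1\wedge\vp_2\models\psi$ iff $\vp_2\models\vp_1\to\psi$.
Lemma~\ref{lem:alg} thus yields the upper bound.

\begin{theorem}\label{thm:upper}
  For GF$^{\,2}$-sentences $\vp_1,\vp_2$, conservative extensions,
  $\Sigma$-entailment, and strong $\Sigma$-entailment in GF$^{\,2}$ are
  decidable in time $2^{O(|\vp_1|)+2^{O(|\vp_2|)}}$, apart from reading
  $\Sigma$. These problems and $\Sigma$-inseparability in GF$^{\,2}$ are in
  \TwoExp.
\end{theorem}

The matching lower bound is proved in the appendix.

\begin{theorem}\label{thm:lower}
  Conservative extensions, $\Sigma$-inseparability, $\Sigma$-entailment,
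  and strong $\Sigma$-entailment are \TwoExp-hard in every fragment of
  FO that contains GF$^{\,2}$.
\end{theorem}

\section{Conclusion}

Theorems~\ref{thm:undec}, \ref{thm:upper}, and~\ref{thm:lower} recover
the classification of \cite{JLMSW17}. In our proof, the particular
difficulty of GF$^2$ appears as the requirement that refutations be
bounded, and it is handled by the two sets $X$ and $Y$. Two parts of the
argument are sensitive to the logic: the finite model property, and the
duplication of neighbors in the unraveling for Theorem~\ref{thm:char}.
Neither is available with guarded counting quantifiers, one of the
extensions proposed in \cite{JLMSW17}. We do not know whether ranked
types can be adapted to that case.

\appendix

\section{Proofs for Section~\ref{sect:undec}}

We give the reduction for FO$^2$. Let $M$ be a two-head automaton. We
use binary predicates $N_1,N_2,E$ and unary predicates $S$, $L$ (the
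diagonal), and $a^1,a^2$ for $a\in\Gamma$ (the first and second letter of
a point). We abbreviate $\Diamond_{N_i}$ and $\Box_{N_i}$ by $\Diamond_i$
and $\Box_i$. Paths may repeat elements. The sentence $\vp_1$ mentions
$E$ in a tautology and states the following:
\begin{enumerate}
\item every element has an $N_1$-successor, an $N_2$-successor, exactly
  one first letter, and exactly one second letter;
\item $N_1$ preserves the second letter and $N_2$ preserves the first;
\item $\exists x(Sx\wedge Lx)$ and $\forall x(Lx\to\Box_1\Box_2L)$, and
  the two letters of each element of $L$ coincide.
\end{enumerate}
The sentence $\vp_2$ uses $P$ and the states as new unary predicates. It
is $\omega\vee\nu$, where
\begin{align*}
  \omega&=\exists x(\Diamond_1\Box_2P\wedge\Diamond_2\Box_1\neg P),\\
  \nu&=\exists x(Sx\wedge q_0x)\wedge\neg\exists x\,q_fx\wedge
  \bigwedge_{\delta(q,a,b)=(p,i)}
  \forall x(qx\wedge a^1x\wedge b^2x\to\Diamond_i\,p).
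\end{align*}
An \emph{open cell} consists of elements $u,v_1,v_2$ with $N_1uv_1$ and
$N_2uv_2$ such that no $z$ satisfies both $N_2v_1z$ and $N_1v_2z$. Every
model of $\omega$ has an open cell. Conversely, given an open cell, we
satisfy $\omega$ by taking for $P$ the $N_2$-successors of $v_1$.

\begin{lemma}\label{lem:fo2}
  If $M$ accepts some word, then $\vp_1,\vp_2$ have an equality-free
  witness in FO$^2$. Otherwise, every model of $\vp_1$ can be expanded to
  a model of $\vp_2$.
\end{lemma}
\begin{proof}
  Suppose that $M$ accepts $w$ after $k$ steps. Define a model $\Amf$ of
  $\vp_1$ on $\{0,\dots,k\}^2$. The point $(i,j)$ has the letters
  $w_i,w_j$, the single $N_1$-successor $(\min(i+1,k),j)$, and the single
  $N_2$-successor $(i,\min(j+1,k))$. Let $S=\{(0,0)\}$, let $L$ be the
  diagonal, and let $E$ be a simple directed path through all points. If
  $c$ is $n$ steps from the end of this path, put
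  $\pi_c=\Diamond_E^n\top\wedge\neg\Diamond_E^{n+1}\top$. Let
  $\alpha_{c,c'}(x,y)$ be the conjunction of the equality-free literals
  true of $(c,c')$. Then $\Amf$ satisfies
  \[
    \psi=\forall x\bigvee_{c\in A}\pi_c(x)\ \wedge\bigwedge_{c,c'\in A}
    \forall xy\big(\pi_c(x)\wedge\pi_{c'}(y)\to\alpha_{c,c'}(x,y)\big).
  \]
  In any model $\Bmf$ of $\vp_1\wedge\psi$, the formulas $\pi_c$ define a
  map $h:B\to A$ that preserves all equality-free literals over
  $\sig(\vp_1)$. Suppose that $N_1uv_1$ and $N_2uv_2$, and let $z$ be an
  $N_2$-successor of $v_1$. Then $h(z)$ is the $N_1$-successor of
  $h(v_2)$, so $N_1v_2z$. Thus $\Bmf$ has no open cell and $\omega$
  fails. If $\nu$ held, then by induction on the first $k$ steps of the
  run, each configuration $(q,i,j)$ would yield an element $u$ of $q$
  with $h(u)=(i,j)$. This contradicts the emptiness of $q_f$. So $\psi$
  is a witness.

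  Now suppose that $M$ accepts no word, and take a model of $\vp_1$. If
  it has an open cell, we can satisfy $\omega$. Otherwise, choose
  $c_{0,0}$ in $S$ and $L$, an $N_1$-path $c_{0,0},c_{1,0},\dots$, and an
  $N_2$-path $c_{0,0},c_{0,1},\dots$. Closing one cell after another, we
  obtain elements $c_{i,j}$ with $N_1c_{i,j}c_{i+1,j}$ and
  $N_2c_{i,j}c_{i,j+1}$ for all $i,j$. Each $c_{i,i}$ is in $L$ and so
  carries the same letter $w_i$ twice. Hence $c_{i,j}$ has the letters
  $w_i,w_j$. Putting $c_{i,j}$ into $q$ whenever $(q,i,j)$ occurs in the
  run on $w_0w_1\cdots$ satisfies $\nu$.
\end{proof}

\section{Proofs for Section~\ref{sect:upper}}

We prove Theorem~\ref{thm:lower}. Alternating exponential space equals
\TwoExp{} \cite{CKS81}. Fix an exponentially space-bounded alternating
Turing machine $M$ with a \TwoExp-hard word problem, all of whose
computations halt. We use the following standard normal form.

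On input $w$, the reachable configurations are words of length $\ell=2^n$
over an alphabet $\Gamma$, where $n$ is polynomial in $|w|$. The state is
part of the letter under the head. The first and last letters, and no
others, are a marker $\#$ that the head never visits. Each configuration
has a $0$-successor and a $1$-successor, and a halting configuration is
its own successor. In the $d$-successor, an inner letter $\beta$ with
left neighbor $\alpha$ and right neighbor $\gamma$ is replaced by a
letter $f_d(\alpha,\beta,\gamma)$. Then $M$ accepts $w$ iff there is a
\emph{winning set} of configurations: one that contains the initial
configuration, no rejecting configuration, both successors of each
universal member, and some successor of every other member.

We use a binary predicate $N$, unary predicates $C_1,\dots,C_n$ for a
counter, unary predicates $I,U,V$, and unary predicates $\gamma,\gamma^+$
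for $\gamma\in\Gamma$. An element represents a tape cell, with current
letter $\gamma$ and next letter indicated by $\gamma^+$. The bit $V$
selects the successor configuration, and $U$ is the choice of the
universal player. The GF$^2$-sentence $\vp_1$, of polynomial size,
mentions all these predicates and states the following.
\begin{enumerate}
\item Every element has exactly one letter and has an $N$-successor.
  Along $N$, the counter increases by one modulo $\ell$.
\item The $N$-edges from elements with counter value less than $\ell-1$
  preserve the truth values of $I,U,V$. Elements with value $\ell-1$
  have $N$-successors with both values of $U$.
\item There are elements of $I$ with counter value $0$ and either value
  of $U$. An element of $I$ with counter value $i$ has the letter at
  position $i$ of the initial configuration.
\item No element has a letter with a rejecting state. Elements whose
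  letter has a universal state satisfy $U\leftrightarrow V$.
\item Elements with letter $\#$ satisfy $\#^+$. An element with letter
  $\beta\ne\#$ and $V$-value $d$ satisfies $f_d(\alpha,\beta,\gamma)^+$
  if it has an $N$-predecessor with letter $\alpha$ and an $N$-successor
  with letter $\gamma$.
\end{enumerate}
Consecutive configurations are connected by the exponentially long
GF$^2$-sentence
\[
  \psi=\bigwedge_{\gamma\in\Gamma}
  \forall x(\gamma^+x\to\Box_N^{\ell}\gamma).
\]

\begin{lemma}\label{lem:atm}
  $M$ accepts $w$ iff $\vp_1\wedge\psi$ is satisfiable.
\end{lemma}
\begin{proof}
  Let $K$ be a winning set. For $c\in K$ and $u\in\{0,1\}$, choose $d$
  such that the $d$-successor $c'$ of $c$ is in $K$, with $d=u$ if $c$ is
  universal. Take an $N$-path of elements $(c,u,i)$, $0\le i<\ell$. Give
  $(c,u,i)$ the counter value $i$, the letter $c_i$, the predicate
  $(c'_i)^+$, the $U$-value $u$, and the $V$-value $d$, and put it into
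  $I$ iff $c$ is initial. Add $N$-edges from $(c,u,\ell-1)$ to $(c',0,0)$
  and $(c',1,0)$. The result satisfies $\vp_1\wedge\psi$.

  Conversely, take a model of $\vp_1\wedge\psi$. A \emph{block} is an
  $N$-path with counter values $0,\dots,\ell-1$. Every element with
  value $0$ starts a block, and $I,U,V$ are constant on blocks. Suppose
  that a block spells a configuration $c$ and has $V$-value $d$. By
  Item~5 and $\psi$, every block that directly follows it spells the
  $d$-successor of $c$. By Item~2, there are such blocks with both values
  of $U$. By Items~3 and~4, the configurations that are spelled both by
  a block in $U$ and by a block outside $U$ therefore form a winning set.
\end{proof}

It remains to express the failure of $\psi$ by a short sentence. Take new
unary predicates $C'_1,\dots,C'_n$ and $Z_\gamma$ for $\gamma\in\Gamma$,
and put $\eta=\bigwedge_i(C_ix\leftrightarrow C'_ix)$. Let $\vp_2$ be the
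conjunction of
\begin{gather*}
  \forall xy\Big(Nxy\to\bigwedge_i(C'_ix\leftrightarrow C'_iy)\Big),
  \qquad
  \exists x\Big(\eta\wedge\bigvee_\gamma
  (\gamma^+x\wedge\Diamond_NZ_\gamma)\Big),\\
  \bigwedge_\gamma\forall x\big(Z_\gamma x\to
  ((\eta\wedge\neg\gamma x)\vee(\neg\eta\wedge\Diamond_NZ_\gamma))\big).
\end{gather*}
In a model of $\vp_1\wedge\vp_2$, an $N$-path that starts in $\eta$ next
satisfies $\eta$ after exactly $\ell$ steps. Following $Z_\gamma$ from
the element given by the second conjunct thus leads from $\gamma^+$ to
$\neg\gamma$ in $\ell$ steps. So $\vp_1\wedge\vp_2\models\neg\psi$.

Conversely, suppose that a model of $\vp_1$ violates $\psi$ along a path
$a_0,\dots,a_\ell$, for the letter $\gamma$. Let the primed counter have
the value of $a_0$ everywhere, put $Z_\gamma=\{a_1,\dots,a_\ell\}$, and
leave the other sets $Z_\beta$ empty. This expansion satisfies $\vp_2$.

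By Lemma~\ref{lem:atm}, if $M$ accepts $w$, then $\psi$ is a witness for
$\vp_1,\vp_2$. If $M$ does not accept $w$, then every model of $\vp_1$
violates $\psi$ and so can be expanded to a model of $\vp_2$. Both
sentences are computable from $w$ in polynomial time, and \TwoExp{} is
closed under complement. Theorem~\ref{thm:lower} now follows from
Lemma~\ref{lem:transfer}.

\end{document}
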